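# Two-threshold switching of the full capacity of a heavily loaded $M/G/\infty$ queue

Claude

*Autonomous unpublished manuscript*

#### Abstract

All servers of an $M/G/\infty$ queue are switched on and off together, and the long-run average of linear holding, running and switching costs is minimized. For exponential service times, Feinberg and Zhang proved that it is optimal either to run the system permanently or to switch it at two thresholds on the number of customers. This paper treats continuous service-time distributions with a finite mean, with interrupted services resumed. For a large offered load $\rho$, the best such policy costs at most $\sqrt2+O(\sqrt{\log\rho/\rho})$ times the optimum, and $\sqrt2$ cannot be lowered. The factor is $1+O(\sqrt{\log\rho/\rho})$ for a class that contains all mixtures of exponential distributions, all uniform distributions, and gamma and Weibull distributions with shape at most 2. Both bounds are uniform in the distribution and in the costs. Neither an increasing nor a decreasing failure rate guarantees asymptotic optimality.

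## I. Introduction

Consider a queue with Poisson arrivals of rate $\lambda$ and infinitely many servers. Service times are independent and have a common continuous distribution with a finite mean $b$. The offered load is $\rho=\lambda b$. A controller may stop and restart all the servers together, and interrupted services resume where they stopped.

Each customer present costs $h>0$ per unit time, and running the system costs $c>0$ per unit time. A shut-down and a start-up together cost $K>0$. The criterion is the average cost. An $(M,N)$-policy stops the system when the number of customers falls to $M$ and restarts it when this number reaches $N$.

Let $v$ be the optimal cost over all nonanticipating policies, including those that learn each service time on arrival. Let $v_{\rm thr}$ be the best cost among the $(M,N)$-policies and the policy that is always on. The main result is that, for an absolute constant $C$ and all $\rho\ge3$,
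$$
\frac{v_{\rm thr}}{v}\le \sqrt2+C\sqrt{\frac{\log\rho}{\rho}},
$$
and that $\sqrt2$ is the best possible constant. It can be replaced by 1 if the tail of the service time is a mixture of the functions $e^{-xt^2}$. It can also be replaced by 1 if the service time is bounded by some $s$ and stochastically dominates the uniform distribution on $[0,s]$. No moment beyond the first is needed, and the thresholds come from a minimization in one variable.

For the $M/G/1$ queue, the threshold structure of optimal switching holds for general service times [8]; see also [9]. Browne and Kella [4] analyzed the $M/G/\infty$ queue with vacations that begin when it is empty, and optimized within the $(0,N)$-policies. Feinberg and Zhang [6], [7] showed that stopping a nonempty parallel queue can be better. They proved that an $(M,N)$-policy or the always-on policy is exactly optimal when service times are exponential and not known in advance. We know of no earlier comparison of these policies with the optimum for other distributions.

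The following picture explains why the distribution matters for parallel servers. Suppose that some jobs are short and the others are very long. A good policy makes several brief runs, which clear the short jobs, and then one long run, which serves all the accumulated long jobs at once. Under a heavy load, an $(M,N)$-policy does no better than a schedule with runs of equal length, so it cannot match this pattern.

The Markov decision process of [6] has a countable state space. Here the state must record the progress of every customer, and we do not use optimality equations. Section III reduces the control problem to the choice of a deterministic periodic timetable. This amounts to minimizing the energy of weighted points on a circle, with the tail of the service time as the interaction kernel. Section IV shows that $(M,N)$-policies correspond to equally spaced points with equal weights. Section V derives the main result and the counterexamples.

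The tool that yields the factor 1 for Gaussian mixtures, Lemma 3.4, is the argument of Cohn and Kumar [5] for the universal optimality of regular polygons, with weights added by the Cauchy–Schwarz inequality. We claim no novelty for it. Similar quadratic energies, without fixed costs, arise in optimal trade execution [1]. The proof of the factor $\sqrt2$ randomizes a cycle length, an idea familiar from lot sizing [10].

## II. Problem Formulation

Let $a_1<a_2<\dots$ be the arrival epochs and $S_1,S_2,\dots$ the service times, distributed as $S$. Put $f(t)=P(S>|t|)$ for $t\in\mathbb R$. Throughout the paper, $f$ is continuous, $f(0)=1$, and $b=ES<\infty$. The system starts empty.

A policy $\pi$ is a right-continuous process $\delta(u)\in\{0,1\}$ with finitely many jumps on bounded intervals, where 1 means that the system is on. It is adapted to the filtration generated by an independent random seed and the pairs $(a_i,S_i)$ with $a_i\le u$. The *service clock* and the number of customers are
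$$
\tau(u)=\int_0^u\delta(r)\,dr,\qquad X(u)=\#\{i:\ a_i\le u,\ S_i>\tau(u)-\tau(a_i)\}.
$$

A maximal interval on which $\delta=0$ is called a *pause*. Let $Z(T)$ be the number of pauses that begin in $[0,T]$. Since shut-downs and start-ups alternate, we charge $K$ per pause:
$$
v^\pi=\limsup_{T\to\infty}\frac1T\,E\Big[\int_0^T\big(hX(u)+c\delta(u)\big)du+KZ(T)\Big],\qquad v=\inf_\pi v^\pi .
$$
The always-on policy costs $h\rho+c$. It minimizes $X(u)$ on every path, so $v\ge h\rho$.

**Definition 1:** For integers $0\le M<N$, the $(M,N)$-policy begins a pause when $X\le M$ and ends it when $X\ge N$. Its cost is $v^{M,N}$, and $v_{\rm thr}=\min\{h\rho+c,\ \inf_{M,N}v^{M,N}\}$.

Some results assume one of the following conditions.

**Condition A:** $f(t)=\int e^{-xt^2}\mu(dx)$ for a probability measure $\mu$ on $(0,\infty)$.

**Condition B:** For some $s>0$, $f(s)=0$ and $f(t)\ge1-t/s$ on $[0,s]$.

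By Bernstein's theorem, Condition A means that $f(\sqrt t)$ is completely monotone. It holds for Weibull distributions with shape at most 2, and it is preserved by mixing. Thus it holds for hyperexponential and Pareto (Lomax) distributions. It holds for the gamma distribution with shape $p\le2$, because $t^{p/2-1}e^{-\sqrt t}$ is completely monotone. Condition B holds for every nondecreasing density on $[0,s]$, and so for the uniform distribution on any interval.

We write $\gamma(\rho)=\sqrt{\log\rho/\rho}$, which decreases for $\rho\ge3$. The letter $C$ denotes absolute constants that may change from line to line. In *proportional scaling*, $\lambda\to\infty$ while $f$, $h$, $\bar c=c/\lambda$ and $K/\lambda$ stay fixed.

## III. Timetables

### A. Costs of Timetables

**Definition 2:** A *timetable* consists of a period $L>0$, points $0\le t_1<\dots<t_n<L$, and lengths $m_1,\dots,m_n>0$. It pauses for $m_j$ time units whenever the service clock reaches a point of $t_j+L\mathbb Z$. It is *simple* if $n\le1$. The case $n=0$ is the always-on policy.

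Let $\varphi$ be the infimum of the costs of all timetables, and let $\psi$ be the infimum over simple timetables. Put $W=\sum_jm_j$ and
$$
\mathcal E=\sum_{i,j=1}^n\sum_{k\in\mathbb Z}m_im_jf(t_i-t_j+kL).
$$
For $n\ge1$ define
$$
\theta=W/L,\qquad d=L/n,\qquad \chi=L\mathcal E/W^2 .
$$
Multiplying all the $m_j$ by a common factor changes $\theta$ but not $d$ or $\chi$. We write $\chi[g]$ when $f$ is replaced by another even kernel $g$. This quantity is linear and monotone in $g$.

**Lemma 3.1:** The average cost of a timetable is
$$
J=\frac{cL+Kn+h\rho(L+2W)+h\lambda\mathcal E/2}{L+W}.\tag{1}
$$
For $n\ge1$, equivalently,
$$
J=h\rho+\frac{c+K/d+h\rho\theta+h\lambda\theta^2\chi/2}{1+\theta}.\tag{2}
$$

*Proof:* We have $EX(u)=\lambda\int_0^uf(\tau(u)-\tau(r))\,dr$. Extend the timetable to negative times. Replacing the lower limit by $-\infty$ causes an error that vanishes as $u\to\infty$. The image $\nu$ of Lebesgue measure under $\tau$ is Lebesgue measure plus the atoms $m_j$ at the points $t_j+kL$. By periodicity and symmetry, the integral of $EX$ over a period tends to
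$$
\frac\lambda2\int_{[0,L)}\int_{\mathbb R}f(t-t')\,\nu(dt')\nu(dt)=\frac\lambda2(2bL+4bW+\mathcal E).
$$
A period lasts $L+W$ time units and contains $n$ pauses. ∎

In particular, $\varphi/\lambda$ and $\psi/\lambda$ are constant in proportional scaling. For $n=1$ and $L=d$, the quantity $\chi$ equals
$$
\chi_d=d\sum_{k\in\mathbb Z}f(kd)=E\big[d(2\lceil S/d\rceil-1)\big],\qquad\text{so}\qquad|\chi_d-2b|\le d.\tag{3}
$$

**Lemma 3.2:** Every timetable with $n\ge1$ satisfies $\chi[(1-|t|/s)^+]\ge s$ for all $s>0$, and $\chi\ge E\max(S,d)$. Moreover, $\varphi\ge\max\{h\rho,\sqrt{2ch\rho}\}$.

*Proof:* Let $V(t)$ be the total length of the pauses located in $(t,t+s]$. For the kernel $(1-|t|/s)^+$, we have $\mathcal E=s^{-1}\int_0^LV^2\,dt$. Since $\int_0^LV\,dt=sW$, the Cauchy–Schwarz inequality gives the first claim.

Hence $\chi[1\{|t|<s\}]\ge s$. Also $\chi[1\{|t|<s\}]\ge d$, because $\sum m_j^2\ge W^2/n$. Averaging over $s=S$ gives the second claim.

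It follows that $\mathcal E\ge bW^2/L$. So the numerator of (1) is at least
$$
cL+\frac{h\rho(L+W)^2}{2L}\ge\sqrt{2ch\rho}\,(L+W).
$$
The bound $J\ge h\rho$ is immediate from (1). ∎

### B. Reduction to Timetables

The main result of this subsection says that feedback has little value under a heavy load.

**Theorem 1:** If $\rho\ge3$, then $v\le\varphi\le(1+C\gamma(\rho))v$.

The difficulty is that a policy may wait for an unusually small queue and then freeze it. To control this, fix a policy and $\varepsilon,\eta\in(0,1)$, and introduce a clock that never stops:
$$
\sigma(u)=\tau(u)+\varepsilon u.
$$
Let $F(u,r)=1$ if $u$ and $r$ lie in the same pause, and $F(u,r)=f(\sigma(u)-\sigma(r))$ otherwise.

**Lemma 3.3:** For all $T>0$,
$$
E\int_0^TX(u)\,du\ge(1-\eta)\frac\lambda2\,E\iint_{[0,T]^2}F\,du\,dr-\frac{1+2\log(4/\varepsilon)}{\eta}\,T .
$$

*Proof:* For a fixed $t\ge0$, the counting process
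$$
A_t(u)=\#\{i:\ a_i\le u,\ \sigma(a_i)\le t<\sigma(a_i)+S_i\}
$$
has the continuous compensator
$$
\Lambda_t(u)=\lambda\int_0^uf(t-\sigma(r))1\{\sigma(r)\le t\}\,dr,
$$
since $\sigma$ is predictable. Therefore $\exp\{(1-e^{-\eta})\Lambda_t-\eta A_t\}$ is a nonnegative local martingale starting at 1; see [3]. Let
$$
R_t=\sup_{u\ge0}\big[(1-e^{-\eta})\Lambda_t(u)-\eta A_t(u)\big].
$$
The maximal inequality gives $P(R_t>x)\le e^{-x}$, so $Ee^{R_t/2}\le2$. The same argument applies to the arrival process reversed from a fixed time $u$. It shows that
$$
R'_u=\sup_{0\le r\le u}\big[(1-e^{-\eta})\lambda(u-r)-\eta\,\#\{i:r<a_i\le u\}\big]
$$
satisfies $ER'_u\le1$.

Let $\ell(u)$ be the beginning of the current pause if $\delta(u)=0$, and let $\ell(u)=u$ otherwise. The customers who arrive in $(\ell(u),u]$ are present at time $u$. So are those counted by $A_{\sigma(u)}(\ell(u))$, because $\sigma$ runs faster than $\tau$. Since $1-e^{-\eta}\ge\eta(1-\eta)$,
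$$
X(u)\ge(1-\eta)\lambda\int_0^uF(u,r)\,dr-\frac{R_{\sigma(u)}+R'_u}{\eta}.\tag{4}
$$

We have $du\le d\sigma(u)/\varepsilon$ and $\sigma(T)\le2T$. Hence
$$
E\,\frac1T\int_0^Te^{R_{\sigma(u)}/2}\,du\le\frac1{\varepsilon T}\int_0^{2T}Ee^{R_t/2}\,dt\le\frac4\varepsilon .
$$
By Jensen's inequality, $E\int_0^TR_{\sigma(u)}\,du\le2T\log(4/\varepsilon)$. It remains to integrate (4) and use the symmetry of $F$. ∎

*Proof of Theorem 1:* Timetables are policies, so $v\le\varphi$.

For the other inequality, we turn each path on $[0,T]$ into a timetable. Let the pauses, truncated at $T$, begin at $u_1<\dots<u_n$ and have lengths $m_1,\dots,m_n>0$. Put $W=\sum m_j$, $U=T-W$, and
$$
t_j=\sigma(u_j)+\varepsilon(m_1+\dots+m_j),\qquad L=U+3\varepsilon T .
$$
Then $0\le t_j\le L-\varepsilon T$. All the terms $o(\cdot)$ below refer to $T\to\infty$ and are uniform over paths.

Write $(1+\varepsilon)\,du=d\sigma(u)+(1-\delta(u))\,du$ and expand $(1+\varepsilon)^2\iint F$ into four terms. For $u\in[\sqrt T,T-\sqrt T]$,
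$$
\int_0^TF(u,r)\,d\sigma(r)\ge2\int_0^{\varepsilon\sqrt T}f(t)\,dt=2b-o(1).
$$
Thus the three terms that contain $d\sigma$ sum to at least $2bU+4bW-o(T)$.

If $r$ lies in pause $i$ and $u$ in pause $j>i$, then $\sigma(u)-\sigma(r)\le t_j-t_i$. So the fourth term is at least $\sum_{i,j}m_im_jf(t_i-t_j)$. This is $\mathcal E$ without its terms with $k\ne0$. Those terms sum to at most
$$
2T^2\sum_{k\ge1}f(k\varepsilon T)\le\frac{4T}{\varepsilon}\int_{\varepsilon T/2}^\infty f(t)\,dt=o(T).
$$
Consequently,
$$
(1+\varepsilon)^2\,\frac\lambda2\iint F\ge\rho(U+2W)+\frac{\lambda\mathcal E}2-o(T).
$$

On the other hand, (1) and $L+W\ge T$ give
$$
cU+Kn+h\rho(U+2W)+\frac{h\lambda\mathcal E}2\ge\big[\varphi-3\varepsilon(c+h\rho)\big]T .
$$
Combining these inequalities with Lemma 3.3, we obtain
$$
v\ge\frac{1-\eta}{(1+\varepsilon)^2}\big[\varphi-3\varepsilon(c+h\rho)\big]-h\,\frac{1+2\log(4/\varepsilon)}\eta .
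$$

Let $w=\varphi/h\ge\rho$, $\varepsilon=w^{-2}$ and $\eta=\gamma(w)$. Lemma 3.2 gives $c\le hw^2/(2\rho)$, and so $\varphi-v\le C\gamma(w)\varphi$. If $C\gamma(w)\le1/2$, then $\varphi\le2v$. Otherwise $w$ is bounded by an absolute constant, and $\varphi\le wv$ because $v\ge h\rho$. In both cases $\varphi\le Cv$, and therefore $\varphi-v\le C\gamma(\rho)v$. ∎

### C. Simple Timetables

**Theorem 2:** For all values of the parameters, the following statements hold:

(i) $\psi\le\sqrt2\,\varphi$.

(ii) Under Condition A or Condition B, $\psi=\varphi$.

The proof uses two lemmas. The first follows the method of [5].

**Lemma 3.4:** Let a smooth function $\Phi$ and all its derivatives be nonnegative on $[-1,1]$. For real $x_1,\dots,x_n$ and nonnegative $m_1,\dots,m_n$ with sum $W$,
$$
\sum_{i,j}m_im_j\Phi(\cos(x_i-x_j))\ge\frac{W^2}n\sum_{k=0}^{n-1}\Phi\Big(\cos\frac{2\pi k}n\Big).
$$

*Proof:* The case $n=1$ is an identity, so let $n\ge2$. List the numbers $\cos(2\pi k/n)$, $1\le k\le n-1$, with multiplicity as $z_1\le\dots\le z_{n-1}$. Put $\Pi_r(z)=\prod_{k\le r}(z-z_k)$. Let $H$ be the Hermite interpolant of $\Phi$ at these nodes, of degree at most $n-2$.

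Each node other than $-1$ is double, so $\Pi_{n-1}\ge0$ on $[-1,1]$. The remainder formula then gives $H\le\Phi$ on $[-1,1]$. By Newton's formula, $H$ is a combination of $\Pi_0,\dots,\Pi_{n-2}$ with nonnegative coefficients.

For $0\le p\le n-1$, the $q$-binomial theorem [2] gives
$$
G_p(y):=\prod_{j=0}^{p-1}\big(1+ye^{\mathrm i\pi(2j-p+1)/n}\big)=\sum_{k=0}^py^k\prod_{l=1}^k\frac{\sin(\pi(p-l+1)/n)}{\sin(\pi l/n)} .
$$
These coefficients are nonnegative. If $n-p$ is odd, the zeros of $G_p$ are the $p$ roots of $y^n=1$ nearest to $-1$.

Let $y=e^{\mathrm ix}$ and $1\le r\le n-2$. Comparing the zeros of monic polynomials, we see that $(2y)^r\Pi_r(\cos x)$ equals $G_r(y)^2$ if $n-r$ is odd, and $G_{r-1}(y)G_{r+1}(y)$ if $n-r$ is even. Therefore $H(\cos x)=\sum_{|k|\le n-2}H_ke^{\mathrm ikx}$ with all $H_k\ge0$.

It follows that the sum on the left in the lemma is at least
$$
(\Phi(1)-H(1))\sum_jm_j^2+\sum_kH_k\Big|\sum_jm_je^{\mathrm ikx_j}\Big|^2\ge W^2\Big(\frac{\Phi(1)-H(1)}n+H_0\Big).
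$$
Finally, $H_0=n^{-1}\sum_{k=0}^{n-1}H(\cos(2\pi k/n))$, and $H=\Phi$ at the nodes. ∎

**Lemma 3.5:** Let $\Gamma$ have the density $5^5x^4e^{-5x}/24$ on $(0,\infty)$. Then $E\Gamma=1$ and, for all $s>0$,
$$
E\,\frac{2\lceil s\Gamma\rceil-1}{\Gamma}\le2\max(s,1).
$$

*Proof:* The left side is nondecreasing in $s$, so it suffices to consider $s\ge1$. For noninteger $y$,
$$
2\lceil y\rceil-1-2y=\sum_{k\ge1}\frac{2\sin(2\pi ky)}{\pi k},
$$
and the partial sums are uniformly bounded. For $\omega\ge5$,
$$
E\,\frac{\sin\omega\Gamma}\Gamma=\frac{5^5}4\cdot\frac{\sin(4\arctan(\omega/5))}{(25+\omega^2)^2}\le0 .
$$
Put $y=s\Gamma$, divide by $\Gamma$, and integrate term by term. Every frequency $\omega=2\pi ks$ exceeds 5. ∎

*Proof of Theorem 2:* Take a timetable with $n\ge1$, characteristics $\theta,d,\chi$, and cost $J$.

(i) If $1+\theta\le\sqrt2$, then (2) gives $h\rho+c\le\sqrt2J$. Otherwise define $\theta'>0$ by $1+\theta'=(1+\theta)/\sqrt2$, so that $\theta'\le\theta/\sqrt2$. Consider the simple timetable with the random period $D=d/\Gamma$ and the pause length $\theta'D$. We have $E[K/D]=K/d$. By (3) and Lemmas 3.5 and 3.2,
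$$
E\chi_D\le2E\max(S,d)\le2\chi .
$$
So the expected numerator in (2) does not exceed the original one, while the denominator is divided by $\sqrt2$. Hence some value of $D$ gives a cost of at most $\sqrt2J$.

(ii) Let $x>0$. By Poisson summation and Jacobi's triple product [2],
$$
\sum_{k\in\mathbb Z}e^{-x(t+kL)^2}=\Phi\Big(\cos\frac{2\pi t}L\Big),
$$
where $\Phi(z)$ is a positive multiple of $\prod_{k\ge1}(1+q^{4k-2}+2q^{2k-1}z)$ for some $q\in(0,1)$. Each factor is linear, increasing, and positive on $[-1,1]$. So Lemma 3.4 applies and gives $\chi\ge\chi_d$ for the kernel $e^{-xt^2}$. Under Condition A, integration with respect to $\mu$ gives $\chi\ge\chi_d$ for $f$. By (2), the simple timetable with the same $\theta$ and $d$ costs at most $J$.

Under Condition B, put $d'=\max(d,s)$. Lemma 3.2 and (3) give $\chi\ge d'=\chi_{d'}$. So the simple timetable with the characteristics $\theta$ and $d'$ costs at most $J$. ∎

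## IV. Costs of $(M,N)$-Policies

The main result of this section identifies threshold policies with simple timetables under a heavy load.

**Theorem 3:** The following statements hold:

(i) If $\rho\ge3$, then $v_{\rm thr}\le(1+C\gamma(\rho))\psi$.

(ii) In proportional scaling, $v_{\rm thr}/\psi\to1$.

By (1), the simple timetable with the period $d$ and the pause length $m$ costs
$$
J(m,d)=h\rho+\frac{cd+K+hm\big(x(m,d)+\lambda m/2\big)}{m+d},\qquad x(m,d)=\rho+\lambda m\sum_{k\ge1}f(kd).\tag{5}
$$
Here $x(m,d)$ is the long-run mean number of customers at the beginning of a pause.

### A. Description on the Service Clock

Fix an $(M,N)$-policy, and put $Q=N-M$ and $m=Q/\lambda$. Since $f$ is continuous, departures almost surely occur one at a time. So every pause after the first begins with exactly $M$ customers and ends with $N$.

The last $Q$ arrivals in pause $i$ form *batch* $i$. Their service times $S_{il}$, $1\le l\le Q$, are independent copies of $S$. In this section, $0=t_1\le t_2\le\dots$ denote the readings of the service clock at the pauses.

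Let $Y(t)$ count the customers outside the batches who are present when the service clock reads $t$. Apart from the first $M$, these customers arrive as a Poisson process on that clock. Hence, for all large $t$, $Y$ coincides with a stationary ergodic $M/G/\infty$ process, whose marginal distribution is Poisson with mean $\rho$. This process visits 0 at arbitrarily large times, so all the $t_j$ are finite.

Extend the array $S_{il}$ to $i\le0$ by independent copies. For $d>0$, define
$$
B_j=\#\{(i,l):\ i<j,\ S_{il}>(j-i)d\},\qquad\beta=EB_j=Q\sum_{k\ge1}f(kd).
$$
The sequence $B_j$ is stationary and ergodic, and each term is a sum of independent indicators.

**Lemma 4.1:** Let $\Delta=m\big(c-h(M+N-1)/2\big)-K$. If $\Delta\le0$, then $v^{M,N}\ge h\rho+c$. If $\Delta>0$ and $\limsup_jt_j/j\le d$ almost surely, then
$$
v^{M,N}\le h\rho+c-\frac\Delta{m+d}.
$$
If $\Delta>0$ and $\liminf_jt_j/j\ge d$ almost surely, then the reverse inequality holds.

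*Proof:* The holding cost incurred while the system is on equals $h$ times the work performed. At most $N$ of the customers present at time $T$ would be absent under the always-on policy, so $EX(T)\le N+\rho$. For every $s$, the expected unfinished work at $T$ is thus at most $s(N+\rho)+\lambda TE(S-s)^+$. Hence this part of the expected cost is $h\rho T-o(T)$.

Given the past, each pause after the first has mean length $m$ and mean holding cost $hm(M+N-1)/2$. The first pause, and the part of a pause that extends beyond $T$, contribute bounded expectations. So the expected total cost on $[0,T]$ is
$$
(h\rho+c)T-\Delta\,EZ(T)+o(T).
$$
Pause $j$ begins at the real time $t_j+mj+o(j)$ almost surely. The ratios $Z(T)/T$, $T\ge1$, are uniformly integrable, since $Z(T)-1$ is at most the number of arrivals by time $T$. All three claims follow. ∎

### B. Construction of the Thresholds

**Lemma 4.2:** Let $\rho\ge3$, let $Q=\lambda m$ be a positive integer, and suppose that $J(m,d)<h\rho+c$. Put $w=J(m,d)/h$, $a=3\sqrt{w\log w}$, and
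$$
M=\lceil x(m,d)+2a\rceil,\qquad N=M+Q.\tag{6}
$$
Then $\min\{v^{M,N},h\rho+c\}\le(1+C\gamma(\rho))J(m,d)$.

*Proof:* By (5), $J(m,d)-h\rho$ is a convex combination of $c$ and $K/m+h(\rho+\beta+Q/2)$. It is less than $c$, so $\rho+\beta+Q/2\le w$. Bernstein's inequality now shows that $P(B_j\ge\beta+a)$ and the stationary probability of $\{Y>\rho+a\}$ are both at most
$$
\exp\{-a^2/(2w+2a/3)\}\le w^{-2}.
$$

Define $r_1=0$ and $r_j=\max(r_{j-1}+d,\,t_j)$. The possibly empty intervals $I_j=[r_{j-1}+d,\,t_j)$ are disjoint, and
$$
t_n\le r_n=(n-1)d+\sum_{j=2}^n|I_j|.
$$

Call the customer $(i,l)$ *marked* if $B_{i+1}-1\{S_{il}>d\}\ge\beta+a$. This event is independent of $S_{il}$ and has probability at most $w^{-2}$. We claim that, at every $t\in I_j$, either $Y(t)>\rho+a$ or a marked customer is present.

Indeed, $t_{j-1}<t<t_j$, so at least $M+1$ customers are present. If $Y(t)\le\rho+a$, then at least $\beta+a+1$ of them belong to batches. Among these, choose $(i,l)$ with the largest $i$. Every other batch customer $(i',l')$ who is present has $i'\le i<j$ and
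$$
S_{i'l'}>t-t_{i'}\ge r_{j-1}+d-r_{i'}\ge(j-i')d\ge(i+1-i')d.
$$
All these customers are counted by $B_{i+1}$, so $(i,l)$ is marked. This proves the claim.

The customer $(i,l)$ is present for $S_{il}$ units of the service clock. By the ergodic theorem, almost surely,
$$
r_n\le nd+(w^{-2}+o(1))\,r_n+(Qb\,w^{-2}+o(1))\,n .
$$
Since $b\le d\sum_{k\ge0}f(kd)$, we have $Qb\le d(Q+\beta)\le2wd$. As $w\ge3$, it follows that
$$
\limsup_n\frac{t_n}n\le d\,\frac{1+2/w}{1-w^{-2}}\le d':=d(1+3/w).
$$

For either sign of $\Delta$, Lemma 4.1 gives
$$
\min\{v^{M,N},h\rho+c\}\le h\rho+\frac{cd'+K+hm(M+N-1)/2}{m+d'}\le\Big(1+\frac3w\Big)J(m,d)+h(2a+1).
$$
Finally, $ha=3\gamma(w)J(m,d)$ and $w\ge\rho$. ∎

*Proof of Theorem 3(i):* Take any $m,d>0$. We first make $\lambda m$ an integer.

If $\lambda m\ge\sqrt\rho$, round it up and keep $d$. By (5), the cost is multiplied by at most $(1+\rho^{-1/2})^2$.

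If $\lambda m<\sqrt\rho$, multiply $m$ and $d$ by a common factor to obtain $m',d'$ with $\lambda m'=\lceil\sqrt\rho\rceil$. This preserves $\theta$, and $\chi_{d'}\le\chi_d+d+d'$ by (3). By (2), the cost increases by at most
$$
h\lambda\theta(d+d')/2\le h\lceil\sqrt\rho\rceil\le2\rho^{-1/2}J(m,d).
$$

If the new cost is at least $h\rho+c$, use the always-on policy. Otherwise apply Lemma 4.2. Taking the infimum over $m$ and $d$, and using $v_{\rm thr}\le h\rho+c$, completes the proof. ∎

### C. A Matching Lower Bound

**Lemma 4.3:** Fix $f$ and $d>0$. Let $\lambda\to\infty$ with $Q/\lambda\to m_*\in(0,\infty)$ and
$$
M/\lambda\to y<b+m_*\sum_{k\ge1}f(kd).
$$
Then $\liminf_jt_j/j\ge d-o(1)$ almost surely, where $o(1)$ is deterministic and tends to 0 as $\lambda\to\infty$.

*Proof:* Choose $\zeta>0$ such that $M<\rho+\beta-2\zeta\lambda$ for large $\lambda$. Define the nondecreasing sequence $r_1=0$, $r_j=\min(r_{j-1}+d,\,t_j)$. Call $j$ *early* if $t_j<r_{j-1}+d$. If $D_n$ is the number of early indices up to $n$, then
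$$
t_n\ge r_n\ge d(n-1-D_n).\tag{7}
$$

For an early $j$ and $1\le i<j$, we have $t_j-t_i<r_{j-1}+d-r_i\le(j-i)d$. The terms with $i\le0$ contribute to only finitely many of the $B_j$, $j\geq1$. So $M\ge Y(t_j)+B_j$ for all large early $j$. For such $j$, either $B_j<\beta-\zeta\lambda$ or $Y(t_j)<\rho-\zeta\lambda$. By Chebyshev's inequality, the long-run frequency of the first event tends to 0 as $\lambda\to\infty$.

For the second event, choose $s\in(0,\zeta/2]$ with $f(s)\ge1/2$, and divide the service clock into cells of length $s$. In the stationary version of $Y$, the number of customers present throughout a cell is Poisson with mean $\lambda\int_s^\infty f\ge\rho-\zeta\lambda/2$. So the frequency of the cells in which $Y$ drops below $\rho-\zeta\lambda$ tends to 0.

It remains to bound the number of pauses in such cells. Fix $k$ with $kQ\ge4N$ for large $\lambda$, and call $j$ *crowded* if $t_{j+k-1}-t_j<s$. In that case, all customers of batches $j,\dots,j+k-1$ with service times above $s$ are present at the end of pause $j+k-1$. So there are at most $N$ of them. Their number is binomial with mean at least $2N$, and $N\to\infty$. Thus the upper frequency of crowded indices tends to 0. Each cell contains fewer than $k$ points $t_j$ with $j$ not crowded.

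Therefore $D_n\le\xi(n+t_n)$ for all large $n$, with a deterministic $\xi>0$ that tends to 0 as $\lambda\to\infty$. By (7), $\liminf_nt_n/n\ge d(1-\xi)/(1+d\xi)$. ∎

*Proof of Theorem 3(ii):* In view of (i), it suffices to show that $\liminf v^{M,N}/\lambda\ge\psi/\lambda$ for every choice of thresholds depending on $\lambda$. By Lemma 4.1, we may assume that $\Delta>0$. Then $m>K/c$ and $M+N-1<2c/h$. Passing to subsequences, we may assume that
$$
m\to m_*\in(0,\infty),\qquad M/\lambda\to y<\infty,\qquad\Delta/\lambda\to\Delta_*\ge0.
$$

Let $d_*\in(0,\infty]$ be the supremum of all $d$ with $b+m_*\sum_{k\ge1}f(kd)>y$. Lemmas 4.1 and 4.3 give
$$
\liminf\frac{v^{M,N}}\lambda\ge hb+\bar c-\frac{\Delta_*}{m_*+d_*}.
$$
If $d_*=\infty$, the right side is $hb+\bar c\ge\psi/\lambda$. Otherwise $x(m_*,d)\le\lambda y$ for $d>d_*$, and (5) gives
$$
\frac\psi\lambda\le\frac{J(m_*,d)}\lambda\le hb+\bar c-\frac{\Delta_*}{m_*+d}.
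$$
Now let $d\downarrow d_*$. ∎

## V. Comparison with the Optimal Average Cost

### A. Performance Guarantees

The main result follows by multiplying the bounds and limits in Theorems 1, 2 and 3.

**Theorem 4:** There is an absolute constant $C$ such that the following statements hold for every continuous service-time distribution with a finite mean and all $h,c,K>0$:

(i) If $\rho\ge3$, then $v_{\rm thr}\le(\sqrt2+C\gamma(\rho))\,v$.

(ii) If $\rho\ge3$ and Condition A or Condition B holds, then $v_{\rm thr}\le(1+C\gamma(\rho))\,v$.

(iii) In proportional scaling, $v_{\rm thr}/v\to\psi/\varphi$.

The proof also gives policies that meet these bounds. If $c\le h\rho$, then (2) shows that $\varphi=h\rho+c$, and the always-on policy suffices. If $c>h\rho$, the best pause length for the period $d$ is $m=\theta d$, where
$$
(1+\theta)^2=1+\frac{2(c+K/d-h\rho)}{h\lambda\chi_d}.
$$
One then minimizes (2) over $d$ and rounds as in the proof of Theorem 3(i). The better of the policy (6) and the always-on policy meets the bounds.

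### B. Sharpness and Counterexamples

**Theorem 5:** In proportional scaling, the following statements hold:

(i) For every $\alpha<\sqrt2$, there are a continuous service-time distribution and costs with $\lim v_{\rm thr}/v>\alpha$.

(ii) There are a distribution with an increasing failure rate and costs with $\lim v_{\rm thr}/v>1$.

(iii) There are a distribution with a decreasing failure rate and costs with $\lim v_{\rm thr}/v>1$.

The following lemma reduces each statement to the construction of one timetable.

**Lemma 5.1:** Let $\kappa,\alpha>0$ and $I=\inf_d\chi_d(1+\kappa/d)$. Suppose that some timetable, with characteristics $d^\circ$ and $\chi^\circ$, satisfies $\alpha^2\chi^\circ(1+\kappa/d^\circ)<I$. Then $\psi/\varphi>\alpha$ for $h=1$, $K=\kappa c$, and all large $\bar c$. If $\alpha^2\chi^\circ<\inf_d\chi_d$, the hypothesis holds for all small $\kappa$.

*Proof:* By (2),
$$
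\frac\varphi\lambda\le2b+\frac{\bar c(1+\kappa/d^\circ)}{1+\theta}+\frac{(1+\theta)\chi^\circ}2
$$
for every $\theta>0$. For large $\bar c$, the minimum of the right side is $2b+\sqrt{2\bar c\chi^\circ(1+\kappa/d^\circ)}$.

Every simple timetable, with $\theta=0$ for the always-on policy, satisfies
$$
\frac J\lambda\ge\max\Big\{\frac{\bar c}{1+\theta},\ \frac\theta{1+\theta}\sqrt{2\bar cI}\Big\}.
$$
Considering $\theta\le\bar c^{1/4}$ and $\theta>\bar c^{1/4}$ separately gives $\psi/\lambda\ge(1-o(1))\sqrt{2\bar cI}$ as $\bar c\to\infty$. ∎

*Proof of Theorem 5:* We use Theorem 4(iii) and Lemma 5.1.

(i) Let $k\ge2$ be an integer. Let $S$ be uniform on $(0,1)$ or uniform on $(k^2,k^2+1)$, each with probability $1/2$. By (3), for all $d$,
$$
\chi_d\ge\tfrac12d+\tfrac12(2k^2-d)=k^2.
$$
Take $L=k^2+k$ and unit pauses at $0,1,\dots,k-1$. Then $\mathcal E=k+k(k-1)/2$ and $\chi^\circ=(k+1)^2/2$. So $\alpha^2\chi^\circ<\inf_d\chi_d$ for $0<\alpha<\sqrt2$ and large $k$.

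(ii) The function $e^{-t^4}$ is not positive definite, since it is nonconstant and its second derivative vanishes at 0. So for small $a>0$ the tail $f(t)=\exp(-a|t|-t^4)$ has $\hat f(\omega)=\int_{\mathbb R}f(t)\cos\omega t\,dt<0$ for some $\omega>0$. Its failure rate is $a+4t^3$.

The function $\chi_d$ is continuous, tends to $2b$ as $d\to0$, and tends to $\infty$ as $d\to\infty$. Thus its infimum equals $2b$ or is attained.

In the first case, take $L=2\pi/\omega$ and $n$ equally spaced pauses of lengths $2+\cos\omega t_j$. As $n\to\infty$, we get $\chi^\circ\to2b+\hat f(\omega)/8<2b$.

In the second case, take a minimizing $d$ and split the pause into two halves at a distance $s$. Then $\chi^\circ=\frac d2\sum_k[f(kd)+f(kd+s)]$. Its right derivative at $s=0$ is $-ad/2$, because the terms $k$ and $-k$ cancel for $k\ne0$. So $\chi^\circ<\chi_d$ for small $s>0$.

(iii) First consider the kernel $g(t)=A(5-|t|)^++(2-|t|)^+$ with $A>0$. Direct summation gives
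$$
\chi_d[(s-|t|)^+]=s^2+V_s(d),\qquad V_s(d)=d^2\{s/d\}(1-\{s/d\}),
$$
where $\{\cdot\}$ is the fractional part. Take $L=5$ and pauses of lengths $2,1,1,2$ at the points $1,2,3,4$. Then $d^\circ=5/4$ and $\chi^\circ[g]=25A+25/6$. Put
$$
\begin{aligned}
I_0&=\chi^\circ[g]+\frac{10}{9d^\circ}=25A+4+\frac{19}{18},\\
I_1&=\inf_d\Big(\chi_d[g]+\frac{10}{9d}\Big)=25A+4+\inf_d\Big(AV_5(d)+V_2(d)+\frac{10}{9d}\Big).
\end{aligned}
$$
The sum $V_2(d)+10/(9d)$ is at least $10/9$ for $d\le1$ and for $d\ge5$. The zeros of $V_5$ in $(1,5)$ are $5/2$, $5/3$ and $5/4$. There this sum equals $13/9$, $10/9$ and $91/72$, respectively. Since $10/9>19/18$, compactness gives $I_0<I_1$ for large $A$. Fix such an $A$.

Choose $\varepsilon>0$ so small that $q=e^{-\varepsilon g(0)}$ satisfies $I_0/q<I_1$. For $a>0$, let
$$
f(t)=q\exp(-a|t|+\varepsilon g(t)),\qquad\kappa=5a\varepsilon/9 .
$$
This tail is log-convex on $[0,\infty)$, that is, its failure rate is nonincreasing. It satisfies
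$$
e^{-a|t|}+\varepsilon e^{-5a}g(t)\le f(t)/q\le e^{-a|t|}+\varepsilon g(t)/q .
$$
We have $\chi_d[e^{-a|t|}]=d\coth(ad/2)\ge2/a$. Also $\chi^\circ[e^{-a|t|}]=2/a+O(a)$ as $a\to0$, because for $0\le t\le5$,
$$
\sum_{k\in\mathbb Z}e^{-a|t+5k|}=\frac{\cosh(a(5/2-t))}{\sinh(5a/2)}.
$$
Therefore
$$
\frac1q\inf_d\chi_d\Big(1+\frac\kappa d\Big)\ge\frac2a+\varepsilon e^{-5a}I_1,\qquad\frac1q\,\chi^\circ\Big(1+\frac\kappa{d^\circ}\Big)\le\frac2a+\frac{\varepsilon I_0}q+O(a).
$$
For small $a$, Lemma 5.1 applies with $\alpha=1$. ∎

## VI. Conclusions

This paper compares two-threshold switching of an $M/G/\infty$ queue, including the always-on option, with optimal switching, for continuous service times with a finite mean. Under a heavy load, the optimal cost is asymptotically that of the best periodic timetable. The best threshold cost is asymptotically that of the best timetable with equal runs and equal pauses. The two agree under Conditions A and B. In general their ratio is at most $\sqrt2$ and can be arbitrarily close to it.

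These guarantees contain an error term and do not assert exact optimality at a finite load. We have not determined whether the order $\sqrt{\log\rho/\rho}$ is the best possible. Conditions A and B are sufficient, and an explicit description of all the distributions with $\psi=\varphi$ for all costs remains open.
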